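\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathbf B}
\newcommand{\h}{\mathbf h}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathsf M}
\newcommand{\sg}{\sigma_{\mathsf g}}
\newcommand{\st}{\mathfrak s_\tau}
\newcommand{\eps}{\varepsilon}
\newcommand{\nk}[1]{\|#1\|_{L^k}}
\allowdisplaybreaks

\title{A Short Convergence Proof for Byzantine-Robust\\ Federated Representation Learning}
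\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit federated learning in which honest clients fit personal linear heads on a shared nonlinear representation while adversarial clients send arbitrary messages. Toso, Anderson, Pinot and Gupta recently gave a high-probability convergence bound for this problem that is free of model-heterogeneity bias. We give a short proof of their bound, for the same algorithm and under the same assumptions. It consists of one deterministic contraction for the momentum step and one scalar recursion for a high moment of the error. The conclusion is stronger: it holds at every iterate, and the initial error decays geometrically. It implies the original bound whenever there is at least one adversarial client. With no adversary, the robustness coefficient $\kappa$ is replaced by $\max\{\kappa,1/n\}$, where $n$ is the number of clients. An example shows that the original statement fails in that case.
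\end{abstract}

\section{Introduction}

A server that aggregates updates from possibly adversarial (\emph{Byzantine}) clients can protect itself with a robust aggregation rule. The error of such a rule grows with the disagreement among the honest clients, so training a single model on heterogeneous data leaves a bias \cite{AFG23}. Personalization can remove this bias \cite{MIGH23}. Toso, Anderson, Pinot and Gupta \cite{TAPG26} quantify the effect, with finite samples, for a shared nonlinear representation and personal linear heads.

Their proof tracks four time averages: gradient heterogeneity, momentum deviation, representation error and gradient norm. These are bounded in terms of one another, and the system is closed by a descent inequality and two absorption arguments. We know of no other proof. This raises a question: \emph{can one quantity do the work of all four?}

It can. In suitable coordinates, a momentum step is a Euclidean contraction toward the true representation. Sampling noise and adversarial messages perturb this contraction by a fraction of its margin plus an additive error. We measure both in $L^k$, with $k$ logarithmic in the inverse failure probability, and finish with Markov's inequality.\footnote{The change of coordinates and the moment inequality are known tools. Appendix~\ref{app:related} gives the credits and discusses related work.}

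\medskip
\noindent\textbf{Informal main result.} Consider $N$ honest clients with batches of size $\tau$, step size $\eta$, and an aggregator with robustness coefficient $\kappa$. Under the hypotheses of \cite{TAPG26}, with high probability and up to logarithms, the squared population gradient in every round $t$ is at most of order
\[
\underbrace{e^{-c\eta t}\|\B^{(0)}-\B^\star\|^2}_{\text{initialization}}
+\max\Big\{\kappa,\frac1N\Big\}\Big(\underbrace{\sigma^2\,\mathsf d_{\mathsf{head}}/\tau}_{\text{finite samples}}
+\underbrace{\eta\sg^2}_{\text{stochastic gradients}}\Big).
\]
Here $\sigma$ and $\sg$ are the label and gradient noise levels, $\mathsf d_{\mathsf{head}}$ is a dimension, and $\B^{(0)}-\B^\star$ is the initial error. The maximum equals $\kappa$ as soon as one client is adversarial.

\medskip
\noindent\textbf{Contributions.}

\smallskip
\noindent$\bullet$ We prove the main theorem of \cite{TAPG26} in a stronger, per-iterate form (Theorem~\ref{thm:main}). The proof needs no heterogeneity lemma, no momentum-deviation lemma and no descent of the loss along the iterates. It uses no result of \cite{TAPG26}, and its only outside inputs are three standard probability inequalities.

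\smallskip
\noindent$\bullet$ We obtain the prediction-error bound from the same recursion (Corollary~\ref{cor:pred}).

\smallskip
\noindent$\bullet$ We show that the original statement needs a correction when there is no adversary (Proposition~\ref{prop:zero}).

\medskip
\noindent\textbf{Notation.} The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|A\|_{\infty\to2}:=\sup_{\|z\|_\infty\le1}\|Az\|$. For a random vector, $\nk{Z}:=(\E\|Z\|^k)^{1/k}$. In moment and sub-Gaussian bounds, matrices are regarded as vectors. We put $a\vee b:=\max\{a,b\}$. Constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the parameters $(\bar J,H,\bar\phi,\mu_1,\mu_3,L_{1:4})$ of Section~\ref{sec:assumptions}.

\section{Problem Formulation}

The model, algorithm and assumptions in this section are those of \cite{TAPG26}.

\subsection{Adversarially Robust FL}

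Among $n$ clients, $f<n/2$ are adversarial. The others form the honest set $\cH$, of size $N:=n-f$. An overbar on a client-indexed vector denotes its average over $\cH$.

\medskip
\noindent\textbf{Data.} Let $\cF_t$ be the entire history before round $t$. In round $t$, each honest client draws a \emph{head batch} and a \emph{representation batch}, each of $\tau$ i.i.d.\ samples from its own distribution. These $2N$ batches are independent of one another and of $\cF_t$.

\begin{definition}[$(f,\kappa)$-robust aggregator \cite{AFG23}]\label{def:agg}
A map $\mathsf F:(\R^p)^n\to\R^p$ is $(f,\kappa)$-robust if, for all inputs and all index sets $S$ of size $N$, with $\bar v_S:=\frac1N\sum_{i\in S}v_i$,
\[
\|\mathsf F(v_1,\dots,v_n)-\bar v_S\|^2\le\frac\kappa N\sum_{i\in S}\|v_i-\bar v_S\|^2 .
\]
\end{definition}

\subsection{Nonlinear Representation Learning and Personalization}

Samples of client $i\in\cH$ satisfy $Y=\h_i^\star\phi_{\B^\star}(X)+V$, with $\B^\star\in\R^p$, $\phi_\B(X)\in\R^r$ and $\h_i^\star\in\R^{q\times r}$. Let $J_\B(X)\in\R^{r\times p}$ be the Jacobian of $\phi_\B(X)$ in $\B$. The empirical loss on a batch and the excess population loss are
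\[
L_i(\h,\B):=\frac1\tau\sum_{j=1}^\tau\|Y_{ij}-\h\phi_\B(X_{ij})\|^2,\qquad
\cL_i(\h,\B):=\E_X\|\h\phi_\B(X)-\h_i^\star\phi_{\B^\star}(X)\|^2 .
\]
Their honest averages are $L_\cH(\{\h_i\},\B)$ and $\cL_\cH(\{\h_i\},\B)$. Starting from a fixed $\B^{(0)}$, round $t$ performs
\begin{align*}
\textbf{Head estimation.}\quad&\h_i^{(t+1)}\in\operatorname*{argmin}_\h L_i(\h,\B^{(t)})\quad\text{on the head batch},\\
\textbf{Representation update.}\quad&\B^{(t+1)}=\B^{(t)}-\eta\,\mathsf F(m_1^{(t)},\dots,m_n^{(t)}),
\end{align*}
where $\mathsf F$ is $(f,\kappa)$-robust. Adversarial messages are arbitrary. Honest clients send $m_i^{(0)}=0$ and, for $t\ge1$,
\[
m_i^{(t)}=\beta m_i^{(t-1)}+(1-\beta)\big(\nabla_\B L_i(\h_i^{(t+1)},\B^{(t)})+\nu_i^{(t)}\big),
\]
where $\nu_i^{(t)}$ is gradient noise. Except in the head step, empirical losses refer to the representation batch.

\subsection{Assumptions}\label{sec:assumptions}

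\begin{assumption}[Label noise]\label{a:noise}
For all $v\in\R^q$, $\E[e^{\langle v,V\rangle}\mid X]\le e^{\sigma^2\|v\|^2/2}$.
\end{assumption}

\begin{assumption}[Regularity]\label{a:reg}
The true and fitted heads have norm at most $H$. On the ball $\|\B-\B^\star\|\le\rho_0$ we have $\|\phi_\B(X)\|\le\bar\phi$ and $\|J_\B(X)\|_{\infty\to2}\le\bar J$, the map $\B\mapsto J_\B(X)$ is $L_4$-Lipschitz, and $L_\cH$ is $L_1$-smooth in $\B$ (we need this only at the true heads). For all $\B$ and all collections of heads,
\begin{equation}\label{eq:L3}
\|\nabla_\B\cL_\cH(\{\h_i\},\B)-\nabla_\B\cL_\cH(\{\h_i'\},\B)\|\le\frac{L_3}N\sum_{i\in\cH}\|\h_i-\h_i'\| .
\end{equation}
\end{assumption}

\begin{assumption}[Covariance and diversity]\label{a:div}
On the same ball, every honest client has $\E_X[\phi_\B\phi_\B^\top]\succeq\mu_1I$ with $\mu_1>0$. Moreover,
$\mu_3:=\lambda_{\min}\big(\frac1N\sum_{i\in\cH}\E_X[J_{\B^\star}^\top\h_i^{\star\top}\h_i^\star J_{\B^\star}]\big)>0$.
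\end{assumption}

\begin{assumption}[Gradient noise]\label{a:grad}
Given $\cF_t$, the $\nu_i^{(t)}$, $i\in\cH$, are independent and centered, and $\langle v,\nu_i^{(t)}\rangle$ has $\psi_2$-norm at most $\sg$ for every unit vector $v$.
\end{assumption}

\begin{assumption}[Local regime]\label{a:local}
We have $\mu_3\ge4L_3H\bar J\bar\phi/\mu_1$, and all iterates satisfy
\[
\|\B^{(t)}-\B^\star\|\le\rho:=\min\big\{\rho_0,\ \mu_3/(\tfrac32\bar JH^2L_4+\tfrac12H^2L_4^2\rho_0)\big\}.
\]
\end{assumption}

Assumption~\ref{a:local} is the standing hypothesis of \cite[Section 3]{TAPG26}. That paper also assumes bounded covariates and $L_2$-smoothness in the heads, which we do not use.

\section{Theoretical Guarantees}

Fix a horizon $T$ and $\delta\in(0,1)$. Throughout, Assumptions~\ref{a:noise}--\ref{a:local} hold, and the parameters are chosen as in \cite{TAPG26}: $\beta^2=1-24\eta L_1$ and
\begin{align}
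\tau&\ge\max\Big\{\frac{16C^2\bar\phi^4}{\mu_1^2},\frac{4C\bar\phi^2}{\mu_1}\Big\}\log\frac{2rNT}\delta,\qquad
\kappa\le C_\kappa\Big[\bar J^4qH^4\Big(1+\frac{\bar\phi^4}{\mu_1^2}\Big)\Big(\frac1{\mu_3}+\frac1{\mu_3^2}\Big)\Big]^{-1},\label{eq:taukappa}\\
\eta&\le\bar\eta:=\min\Big\{\frac1{24L_1},\ \frac{\mu_3}{16\bar J^4H^4q(1+8\bar\phi^4/\mu_1^2)},\ \frac1{32\bar J^2H^2q\bar\phi^2\mu_3},\ \frac1{2\mu_3q},\ \frac8{\mu_3}\Big\}.\label{eq:eta}
\end{align}
The constants $C$ and $C_\kappa$ are left unspecified there. We take the absolute values $C=21$ and $C_\kappa=10^{-8}$. Write $x_t:=\B^{(t)}-\B^\star$, $\mathsf d_{\mathsf{head}}:=p\vee rq$, and
\begin{gather*}
Q_t:=\|\nabla_\B\cL_\cH(\{\h_i^{(t+1)}\},\B^{(t)})\|^2,\qquad \bar Q_T:=\frac1T\sum_{t=0}^{T-1}Q_t,\qquad
\st:=\frac{\mathsf d_{\mathsf{head}}+\log(NT/\delta)}\tau,\\
\Delta_0:=L_\cH(\{\h_i^{(1)}\},\B^{(0)})-L_\cH(\{\h_i^\star\},\B^\star)+\frac1{L_1}\|\nabla_\B L_\cH(\{\h_i^{(1)}\},\B^{(0)})\|^2+(1+\kappa)\|x_0\|^2 .
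\end{gather*}
The main theorem of \cite{TAPG26} states that, with probability at least $1-\delta$,
\begin{equation}\label{eq:source}
\bar Q_T\lesssim\frac{\Delta_0}{\eta T}+\kappa p_\sigma\mathfrak s_{\cH,\tau}+\kappa\sigma^2\st+\eta\Big(\kappa+\kappa^2+\frac{1+\kappa}N\Big)\sg^2\log\frac T\delta,
\end{equation}
where $p_\sigma:=(H\bar\phi+\sigma)^2+\sigma^2$ and $\mathfrak s_{\cH,\tau}:=(p+\log(NT/\delta))/(N\tau)$.\footnote{The empirical quantity $\Delta_0$ does not depend on $\eta$. A negative value has to be read as $0$, since otherwise the right side of \eqref{eq:source} tends to $-\infty$ as $\eta\to0$.}

Our starting point is deterministic. Let $\ell(x):=\cL_\cH(\{\h_i^\star\},\B^\star+x)$ be the loss at the true heads.

\begin{lemma}[One-Step Contraction]\label{lem:contract}
We have $L_1\ge2\mu_3$. Moreover, if $x=z+u$, $\|x\|\le\rho$ and $\|g-\nabla\ell(x)\|\le\frac8{27}\mu_3\|x\|$, then
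\[
\|z-\eta g\|^2+\beta^2\|u+\eta g\|^2\le\Big(1-\frac{\eta\mu_3}{70}\Big)\big(\|z\|^2+\|u\|^2\big).
\]
\end{lemma}

\noindent\textbf{Discussion:} If $u$ is the rescaled momentum, then $(z,u)\mapsto(z-\eta g,\beta(u+\eta g))$ is exactly a momentum step with input $g$. The lemma requires no relation between the inputs of different rounds, so refitting the heads causes no difficulty. It is proved in Appendix~\ref{app:contract}.

\begin{theorem}[Convergence Bound]\label{thm:main}
Let $\bar\kappa:=\kappa\vee\frac1N$ and $\eps^2:=\sigma^2\st+\eta\sg^2\log(T/\delta)$. With probability at least $1-\delta$,
\begin{align}
\|x_t\|^2+Q_t&\lesssim e^{-\eta\mu_3t/420}\|x_0\|^2+\bar\kappa\eps^2\qquad\text{for all }0\le t<T,\label{eq:last}\\
\bar Q_T&\lesssim\frac{\Delta_0\vee0}{\eta T}+\bar\kappa\sigma^2\st+\eta\bar\kappa\sg^2\log\frac T\delta.\label{eq:avg}
\end{align}
If $f\ge1$, then $\bar\kappa=\kappa$, and so \eqref{eq:source} holds.
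\end{theorem}

\noindent\textbf{Discussion:} The term $\kappa p_\sigma\mathfrak s_{\cH,\tau}$ of \eqref{eq:source} is not needed. The choice $\eta=\min\{\bar\eta,1/\sqrt T\}$ gives $\eta\le1/\sqrt T$ and $1/(\eta T)\le(1\vee\bar\eta^{-1})/\sqrt T$, which yields the $1/\sqrt T$ form of the theorem in \cite{TAPG26}. In that form the constant also depends on $q$ through $\bar\eta$, as it does in the appendix of that paper. Theorem~\ref{thm:main} is proved in Appendix~\ref{app:main}.

\medskip
\noindent\textbf{Key takeaway:} Up to noise, each honest gradient is bounded by a multiple of $\|x_t\|$. A bound on $\|x_t\|$ therefore controls both the gradient norm and the influence of the adversaries.

\begin{corollary}[Prediction Error Bound]\label{cor:pred}
Let $R_{ij,t}:=\h_i^{(t+1)}\phi_{\B^{(t)}}(X_{ij})-\h_i^\star\phi_{\B^\star}(X_{ij})$ on the representation batch of round $t$. Let $\bar E_T$ be the average of $\|R_{ij,t}\|^2$ over $i\in\cH$, $j\le\tau$ and $t<T$. With probability at least $1-\delta$,
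\[
\bar E_T\lesssim\frac{\|x_0\|^2}{\eta T}+\sigma^2\st+\bar\kappa\eps^2 .
\]
\end{corollary}

\begin{proposition}[No Adversaries]\label{prop:zero}
There are instances with $f=\kappa=0$ that satisfy all the hypotheses above and violate \eqref{eq:source}, whatever the constants $C$, $C_\kappa$ and the implied constant.
\end{proposition}

\noindent\textbf{Discussion:} Fresh label noise keeps the iterates moving even when nobody attacks. Thus, in the only case where $\bar\kappa$ can differ from $\kappa$, some correction to \eqref{eq:source} is unavoidable. The factor $\kappa+1/N$ already appears in the single-model bounds of \cite{TAGP26}. The two proofs are in Appendices~\ref{app:pred} and~\ref{app:zero}.

\section{Conclusion and Future Work}

The convergence of robust federated representation learning follows from a contraction of the momentum step, measured in one $L^k$ norm. Like \cite{TAPG26}, we have assumed that the iterates stay near $\B^\star$ and that \eqref{eq:L3} holds for all heads. If \eqref{eq:L3} is required only for bounded heads, our proof gives one additional term, $(\sigma^2\st)^2$ (Remark~\ref{rem:local}). We do not know whether that term is necessary.

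\appendix

\section{Appendix Roadmap}

Appendix~\ref{app:related} covers earlier work, and Appendix~\ref{app:prelim} states the standard tools. Appendices~\ref{app:contract} and~\ref{app:main} contain the complete proof of Theorem~\ref{thm:main}. Appendices~\ref{app:pred} and~\ref{app:zero} treat the corollary and the counterexample, and the theorem does not depend on them.

\section{Related Work}\label{app:related}

\noindent\textbf{Personalization and representation learning.} The theorem reproved here is due to \cite{TAPG26}. We retain three ideas from its proof: a Taylor expansion that drives a recursion for the distance to $\B^\star$, the splitting of the least-squares head into signal and noise, and the bound of a variance across clients by a second moment. Earlier, \cite{MIGH23} obtained Byzantine-robust linear convergence in expectation for partially personalized problems, assuming cocoercivity and strong monotonicity. Inequality \eqref{eq:angle} below is a one-point version of those two properties.

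\medskip
\noindent\textbf{Byzantine-robust learning.} That local momentum reduces the noise an adversary can exploit is an idea of \cite{KHJ21,FGG22}. The inequality $\kappa\ge1/N$ for $f\ge1$ is a weak form of the bound $\kappa\ge f/(n-2f)$ in \cite{AFG23}. The view of robust aggregation as a gradient oracle with relative and additive error is developed in \cite{GDH26}.

\medskip
\noindent\textbf{Momentum and moment bounds.} Our $z_t$ is the usual auxiliary sequence of heavy-ball analysis (see, e.g., \cite{GFJ14}). For SGD with momentum, \cite{LZW26} combines this sequence and the momentum into an $L^p$ contraction between coupled trajectories. Iterating Fact~\ref{f:smooth} to control multiplicative noise is the method of \cite{HNTW22}, which \cite{DMN21} applied to linear stochastic approximation. Our contribution is Lemma~\ref{lem:contract} and a decomposition of the update under which these tools give the whole theorem.

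\section{Technical Preliminaries}\label{app:prelim}

\subsection{Concentration Inequalities}

\begin{fact}[Matrix Chernoff bound {\cite[Theorem 1.1]{Tro12}}]\label{f:chernoff}
If $v_1,\dots,v_\tau\in\R^r$ are i.i.d., $\|v_j\|\le\bar\phi$ and $\E v_jv_j^\top\succeq\mu_1I$, then $\sum_jv_jv_j^\top\succeq\frac34\tau\mu_1I$ except with probability at most $re^{-\tau\mu_1/(32\bar\phi^2)}$.
\end{fact}

\begin{fact}[{\cite{RX16}; \cite[Proposition 4.3]{HNTW22}}]\label{f:smooth}
If $k\ge2$ and the random vectors $U,Z\in L^k$ satisfy $\E[Z\mid U]=0$, then $\nk{U+Z}^2\le\nk U^2+(k-1)\nk Z^2$.
\end{fact}

Call $Z\in\R^d$ \emph{$s$-sub-Gaussian} if $\E e^{\langle v,Z\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. The parameters $s$ add under arbitrary sums, by H\"older's inequality. Their squares add when each summand is sub-Gaussian given the preceding ones. Assumption~\ref{a:grad} makes $\nu_i^{(t)}$ conditionally $O(\sg)$-sub-Gaussian \cite[Proposition 2.5.2]{Ver18}.

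\begin{fact}[see \cite{HKZ12}]\label{f:subg}
If $Z\in\R^d$ is $s$-sub-Gaussian and $k\ge2$, then $\nk Z\le c\,s\sqrt{d+k}$ for an absolute constant $c$.
\end{fact}

Indeed, averaging the definition over $v\sim\mathcal N(0,I/(2s^2))$ gives $\E e^{\|Z\|^2/(4s^2)}\le2^{d/2}$. Hence $\|Z\|^2>4s^2(d+y)$ has probability at most $e^{-y}$.

\subsection{Auxiliary Inequalities}

Clearly $\mu_1\le\bar\phi^2$. Averaging $\|J_\B v\|^2$ over sign vectors $v$ gives $\|J_\B\|\le\|J_\B\|_F\le\bar J$. Taking the trace in the definition of $\mu_3$ then gives $p\mu_3\le H^2\bar J^2$. In particular, $p\lesssim1$ and $\sqrt{\mu_3}\le H\bar J$. From now on,
\[
k:=2+\log\frac T\delta,\qquad a:=\frac{\eta\mu_3}{840},\qquad\Lambda:=\frac{9H^2\bar J^2\bar\phi}{\sqrt{\mu_1}} .
\]
Since $k\le3\log(2T/\delta)$, condition \eqref{eq:taukappa} and the second entry of \eqref{eq:eta} imply
\begin{equation}\label{eq:small}
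\tau\ge2240\,k,\qquad\eta\sqrt\kappa\,\Lambda\le a,\qquad\eta\Lambda^2\le\mu_3 .
\end{equation}

\section{Proof of the One-Step Contraction}\label{app:contract}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
\textbf{Local curvature.} We first show that
\begin{equation}\label{eq:angle}
\langle g,x\rangle\ge\tfrac17\mu_3\|x\|^2\qquad\text{and}\qquad\|g\|^2\le9L_1\langle g,x\rangle .
\end{equation}
If $x=0$, then $g=0$, so let $x\ne0$. Regard $\Psi(x):=\h_i^\star(\phi_{\B^\star+x}(X)-\phi_{\B^\star}(X))$ as a square-integrable function of $(i,X)$, with $i$ uniform on $\cH$. In this Hilbert space, $\ell=\|\Psi\|^2$ and $\|\Psi'(0)x\|\ge\sqrt{\mu_3}\|x\|$. Taylor's formula at either endpoint $y\in\{0,x\}$ gives
\[
\|\Psi(x)-\Psi'(y)x\|\le\tfrac12HL_4\|x\|^2\le\frac{\mu_3}{3H\bar J}\|x\|\le\tfrac13\sqrt{\mu_3}\|x\| .
\]
The case $y=0$ gives $\sqrt\ell\ge\frac23\sqrt{\mu_3}\|x\|$. It also gives $\ell\ge(\mu_3-o(1))\|x\|^2$ as $x\to0$. Since $\ell$ inherits $L_1$-smoothness from $L_\cH$, this proves $L_1\ge2\mu_3$. In the case $y=x$ the error is at most $\frac12\sqrt\ell$, so
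\[
\langle\nabla\ell,x\rangle=2\langle\Psi(x),\Psi'(x)x\rangle\ge\ell .
\]
Consequently, $x':=x-2\ell\,\nabla\ell/\|\nabla\ell\|^2$ has $\|x'\|\le\|x\|$. Smoothness gives $0\le\ell(x')\le-\ell+2L_1\ell^2/\|\nabla\ell\|^2$, that is, $\|\nabla\ell\|\le\sqrt{2L_1\ell}$. Using $\mu_3\|x\|^2\le\frac94\ell$ and $\mu_3\le L_1/2$, we conclude that
\[
\langle g,x\rangle\ge\ell-\tfrac23\ell=\tfrac13\ell\ge\tfrac4{27}\mu_3\|x\|^2,\qquad
\|g\|\le\big(1+\tfrac29\big)\sqrt{2L_1\ell}\le\sqrt{3L_1\ell}.
\]
This proves \eqref{eq:angle}.

\medskip
\noindent\textbf{The momentum step.} Put $v:=u+\eta g$, so that $z-\eta g=x-v$. As $\beta^2=1-24\eta L_1$,
\begin{align*}
\|x-v\|^2+\beta^2\|v\|^2-\|x-u\|^2-\|u\|^2
&=-2\eta\langle g,x\rangle+4\eta\langle g,v\rangle-24\eta L_1\|v\|^2-2\eta^2\|g\|^2\\
&\le-\tfrac15\eta\langle g,x\rangle-4\eta L_1\|v\|^2-2\eta^2\|g\|^2\\
&\le-\tfrac1{35}\eta\mu_3\|x\|^2-2\eta L_1\|u\|^2 .
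\end{align*}
The second line uses $4\langle g,v\rangle\le20L_1\|v\|^2+\|g\|^2/(5L_1)$ and \eqref{eq:angle}. The third uses \eqref{eq:angle}, $\|u\|^2\le2\|v\|^2+2\eta^2\|g\|^2$ and $2\eta L_1\le1$. The lemma follows because $\|z\|^2+\|u\|^2\le2\|x\|^2+3\|u\|^2$ and $L_1\ge2\mu_3$.
\end{proof}

\section{Convergence Analysis}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: the heads.} For client $i$ in round $t$, let the matrices $P$, $P_\star$ and $\mathbf V$ have as columns the vectors $\phi_{\B^{(t)}}(X)$, $\phi_{\B^\star}(X)$ and $V$ of the head batch. Let $I_t$ be the indicator that $PP^\top\succeq\frac34\tau\mu_1I$ for all honest clients in rounds $0,\dots,t$. It is nonincreasing in $t$. By Fact~\ref{f:chernoff}, applied given the history, and \eqref{eq:taukappa}, we have $\mathbb P(I_{T-1}=0)\le\delta/2$.

When $I_t=1$, the matrix $P^+:=P^\top(PP^\top)^{-1}$ has norm at most $2/\sqrt{3\tau\mu_1}$, and least squares gives
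\[
\h_i^{(t+1)}=\tilde\h_i+\xi_i,\qquad\tilde\h_i:=\h_i^\star+\h_i^\star(P_\star-P)P^+,\qquad\xi_i:=\mathbf VP^+ .
\]
Split the population gradient accordingly:
\[
\nabla_\B\cL_\cH(\{\h_i^{(t+1)}\},\B^{(t)})=g_t+b_t,\qquad g_t:=\nabla_\B\cL_\cH(\{\tilde\h_i\},\B^{(t)}).
\]
Since $\|P_\star-P\|\le\sqrt\tau\bar J\|x_t\|$, we have $\|\tilde\h_i-\h_i^\star\|\le2H\bar J\|x_t\|/\sqrt{3\mu_1}$. By \eqref{eq:L3}, Assumption~\ref{a:local} and $\mu_1\le\bar\phi^2$,
\begin{equation}\label{eq:g}
\|g_t-\nabla\ell(x_t)\|\le\mu_3\|x_t\|/\sqrt{12}\le\tfrac8{27}\mu_3\|x_t\|\qquad\text{when }I_t=1 .
\end{equation}

Given $\cF_t$ and the head-batch covariates, the $I_t\xi_i$ are independent and $O(\sigma/\sqrt\tau)$-sub-Gaussian. The map $\h\mapsto\nabla_\B\cL_i(\h,\B^{(t)})$ is a polynomial. By \eqref{eq:L3} it is $L_3$-Lipschitz on all of $\R^{q\times r}$, so it is affine. Hence $I_tb_t$ is an average of $N$ conditionally independent $O(\sigma/\sqrt\tau)$-sub-Gaussian vectors. Fact~\ref{f:subg} gives
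\begin{equation}\label{eq:b}
\nk{I_t\xi_i}\lesssim\sigma\sqrt{\st},\qquad\nk{I_tb_t}\lesssim\sigma\sqrt{\st/N}\le\eps/\sqrt N .
\end{equation}
The residuals defined in Corollary~\ref{cor:pred} obey $\|R_{ij,t}\|\le\bar\phi\|\h_i^{(t+1)}-\h_i^\star\|+H\bar J\|x_t\|$. Therefore
\begin{equation}\label{eq:R}
\nk{I_tR_{ij,t}}\le\frac{3H\bar J\bar\phi}{\sqrt{\mu_1}}\nk{I_tx_t}+O(\sigma\sqrt{\st}).
\end{equation}

\medskip
\noindent\textbf{Step 2: coordinates.} Let $1\le t<T$. (If $T=1$, Steps 2--4 are not needed.) The stochastic gradient of client $i$ is $S_{i,t}+\omega_{i,t}$, where
\[
S_{i,t}:=\frac1\tau\sum_jS_{ij,t},\qquad S_{ij,t}:=A_{ij}R_{ij,t},\qquad\omega_{i,t}:=\nu_i^{(t)}-\frac1\tau\sum_jA_{ij}V_{ij},
\]
and $A_{ij}:=2J_{\B^{(t)}}(X_{ij})^\top\h_i^{(t+1)\top}$ has norm at most $2H\bar J$. For a sequence $y$, let $(\M y)_t:=(1-\beta)\sum_{s=1}^t\beta^{t-s}y_s$. Then $m_i^{(t)}=(\M S_i)_t+(\M\omega_i)_t$. Define
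\[
e_t:=\mathsf F(m_1^{(t)},\dots,m_n^{(t)})-(\M\bar S)_t,\qquad u_t:=\frac{\eta\beta}{1-\beta}(\M\bar S)_{t-1},\qquad z_t:=x_t-u_t .
\]
The update $x_{t+1}=x_t-\eta(\M\bar S)_t-\eta e_t$ becomes
\begin{equation}\label{eq:state}
z_{t+1}=z_t-\eta\bar S_t-\eta e_t,\qquad u_{t+1}=\beta(u_t+\eta\bar S_t).
\end{equation}
The one quantity we track is
\[
w_t:=\nk{I_{t-1}\,(z_t,u_t)} .
\]
The honest messages in round $0$ vanish, so $x_1=x_0$ by Definition~\ref{def:agg}, and $w_1\le\|x_0\|$. Also $\nk{I_tx_t}\le\sqrt2\,w_t$, so \eqref{eq:R} gives
\begin{equation}\label{eq:S}
\nk{I_tS_{ij,t}}\le\Lambda w_t+O(\eps).
\end{equation}

\medskip
\noindent\textbf{Step 3: additive noise and adversaries.} Given $\cF_t$, the vectors $\omega_{i,t}$ and $\sqrt N\bar\omega_t$ are $O(\sg+\sigma/\sqrt\tau)$-sub-Gaussian, by Assumptions~\ref{a:noise} and~\ref{a:grad}. The squared weights of $\M$ sum to at most $1-\beta\le24\eta L_1\le1$. Moreover, $p+k\lesssim\log(T/\delta)$ because $T\ge2$. By Fact~\ref{f:subg},
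\[
\nk{(\M\omega_i)_t}\lesssim\eps,\qquad\nk{(\M\bar\omega)_t}\lesssim\eps/\sqrt N .
\]
With \eqref{eq:S} and $I_t\le I_s$ for $s\le t$, this gives $\nk{I_tm_i^{(t)}}\le\Lambda(\M w)_t+O(\eps)$. Definition~\ref{def:agg} implies $\|e_t-(\M\bar\omega)_t\|^2\le\frac\kappa N\sum_{i\in\cH}\|m_i^{(t)}\|^2$. The triangle inequality in $L^{k/2}$ now yields
\begin{equation}\label{eq:e}
\nk{I_te_t}\le\sqrt\kappa\,\Lambda(\M w)_t+O(\sqrt{\bar\kappa}\,\eps).
\end{equation}

\medskip
\noindent\textbf{Step 4: the recursion.} Write $\bar S_t=g_t+b_t+\zeta_t$ and $U_t:=(z_t-\eta g_t,\beta(u_t+\eta g_t))$. By \eqref{eq:state},
\[
(z_{t+1},u_{t+1})=U_t+\eta(-\zeta_t,\beta\zeta_t)+\eta(-b_t-e_t,\beta b_t).
\]
Lemma~\ref{lem:contract} and \eqref{eq:g} give $\nk{I_tU_t}^2\le(1-12a)w_t^2$. Given $\cF_t$ and the head batches, $I_tU_t$ is fixed, and $I_t\zeta_t$ is the average of the $N\tau$ independent vectors obtained by centering the $I_tS_{ij,t}$. Centering at most doubles an $L^k$ norm. Applying Fact~\ref{f:smooth} once per sample, and then \eqref{eq:S}, we get
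\[
\nk{I_tU_t+\eta I_t(-\zeta_t,\beta\zeta_t)}^2\le(1-12a)w_t^2+\frac{8k\eta^2}{N\tau}\big(\Lambda w_t+O(\eps)\big)^2\le(1-6a)w_t^2+O\Big(\frac{\eta^2\eps^2}N\Big),
\]
because $16k\eta^2\Lambda^2/\tau\le6a$ by \eqref{eq:small}. Take square roots and add the terms in $b_t$ and $e_t$, using \eqref{eq:b}, \eqref{eq:e} and \eqref{eq:small}. For some $K\lesssim\sqrt{\bar\kappa}\,\eps$ independent of $t$,
\[
w_{t+1}\le(1-3a)w_t+a(\M w)_t+aK .
\]
It follows by induction that
\begin{equation}\label{eq:w}
w_t\le(1-a)^{t-1}\|x_0\|+K .
\end{equation}
Indeed, $1-\beta\ge12\eta L_1\ge2a$, so $(1-\beta)\sum_{j\ge0}\big(\frac\beta{1-a}\big)^j\le\frac{1-\beta}{1-\beta-a}\le2$. If \eqref{eq:w} holds up to time $t$, then $(\M w)_t\le2(1-a)^{t-1}\|x_0\|+K$, and the recursion gives \eqref{eq:w} at time $t+1$.

\medskip
\noindent\textbf{Step 5: conclusion.} By \eqref{eq:g}, $\|g_t\|\le(L_1+\mu_3)\|x_t\|$ when $I_t=1$. Hence \eqref{eq:b} and \eqref{eq:w} give, for all $0\le t<T$,
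\begin{equation}\label{eq:moment}
\nk{I_t\,(x_t,\,g_t+b_t)}\lesssim e^{-at}\|x_0\|+\sqrt{\bar\kappa}\,\eps .
\end{equation}
By Markov's inequality, a norm exceeds $e$ times its $L^k$ norm with probability at most $e^{-k}=\delta/(e^2T)$. So \eqref{eq:last} fails with probability at most $\delta/2+\delta/e^2\le3\delta/4$. Averaging \eqref{eq:last} over $t$ gives
\begin{equation}\label{eq:avg0}
\bar Q_T\lesssim\frac{\|x_0\|^2}{1\vee\eta T}+\bar\kappa\eps^2 .
\end{equation}

It remains to express this through $\Delta_0$ and $\kappa$. The loss difference in $\Delta_0$ equals
\[
D:=\frac1{N\tau}\sum_{i,j}\big(\|R_{ij,0}\|^2-2\langle R_{ij,0},V_{ij}\rangle\big).
\]
If $\sigma=0$, then $D\ge0$. Otherwise Assumption~\ref{a:noise} gives $\E e^{-N\tau D/(2\sigma^2)}\le1$. In both cases, $D\ge-2\sigma^2\log(4/\delta)/(N\tau)$ except with probability $\delta/4$. Then $\|x_0\|^2\le\Delta_0+O(\eps^2/N)$, and \eqref{eq:avg0} implies \eqref{eq:avg}.

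Finally, let $f\ge1$, and apply Definition~\ref{def:agg} to $N$ zero vectors and $f$ copies of a unit vector. Taking $S$ to index the zeros shows that the output is $0$. Replacing one zero in $S$ by a unit vector gives $N^{-2}\le\kappa(N-1)N^{-2}$. Thus $\kappa\ge1/N$.
\end{proof}

\begin{remark}\label{rem:local}
Step 1 uses \eqref{eq:L3} for all heads, as it is assumed in \cite{TAPG26}. This hypothesis is restrictive: affinity in $\h$ means that the feature covariances do not vary with $\B$. Suppose instead that \eqref{eq:L3} holds only for heads of norm at most $H$. Then \eqref{eq:g} still holds, because $\tilde\h_i$ is a conditional mean of $\h_i^{(t+1)}$ and so has norm at most $H$. The part of $b_t$ that is linear in the $\xi_i$ is bounded as before. The quadratic part has norm at most $\frac{2\bar J\bar\phi}N\sum_i\|\xi_i\|^2$, which adds $O(\sigma^2\st)$ to $\nk{I_tb_t}$. Hence \eqref{eq:last} and \eqref{eq:avg} hold under this weaker hypothesis with the extra term $(\sigma^2\st)^2$. That term is absorbed once $\sigma^2\st\le\bar\kappa$.
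\end{remark}

\section{Bound on the Prediction Error}\label{app:pred}

\begin{proof}[Proof of Corollary~\ref{cor:pred}]
The $L^{k/2}$ norm of $I_{T-1}\bar E_T$ is at most the average of the $\nk{I_tR_{ij,t}}^2$. By \eqref{eq:R} and \eqref{eq:moment}, this average satisfies the claimed bound. Markov's inequality finishes the proof, with failure probability at most $e^{-k}+\delta/2\le\delta$.
\end{proof}

\section{The Case Without Adversaries}\label{app:zero}

\begin{proof}[Proof of Proposition~\ref{prop:zero}]
Take $n=p=q=r=1$, $\mathsf F$ the identity, $\sg=0$, $\h^\star=1$ and $\B^{(0)}=\B^\star=0$. Let $X$ and $V$ be independent and uniform on $\{\pm1\}$ and $\{\pm\sigma\}$, with $0<\sigma\le1/4$. With $\gamma:=1/64$, set
\[
\phi_\B(X):=\cos\theta+X\sin\theta,\qquad\theta:=\gamma\sin\B .
\]
Then $\phi_\B\in[0.98,1.02]$. The fitted head is a weighted mean of the ratios $Y/\phi_\B(X)$, so it lies in $[1/2,2]$. Also $\nabla_\B\cL_\cH=2\gamma\h\sin\theta\cos\B$. We may therefore take $H=\bar\phi=2$, $\bar J=2\gamma$, $\mu_1=1$, $\mu_3=\gamma^2$, $L_3=2\gamma^2$, $\rho_0=1/2$, and absolute constants $L_1,L_2,L_4$. These values satisfy $\mu_3=4L_3H\bar J\bar\phi/\mu_1$.

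Fix $\delta$ and $\eta=\bar\eta/2$, and take the least admissible $\tau$, so that $\tau=O(\log T)$. The constants below do not depend on $T$ or $\sigma$. The residuals and the empirical gradient $G_t$ in round $t$ are surely $O(|x_t|+\sigma)$. So for each $T$ we can choose $\sigma$ small enough that $|x_t|\le\rho$ surely for all $t\le T$. All hypotheses now hold, and $|\Delta_0|\lesssim\sigma^2$. Thus \eqref{eq:source} asserts that $\bar Q_T\lesssim\sigma^2/T$.

On the other hand, $|J_\B|\ge\gamma/2$ for $|\B|\le1/2$. Flipping the sign of one noise variable in the representation batch therefore changes $G_t$ by at least $\gamma\sigma/\tau$. Hence, given $\cF_t$, we have $|G_t|\ge\gamma\sigma/(2\tau)$ with probability at least $1/2$. With probability tending to $1$ as $T\to\infty$, this happens in at least $T/4$ of the rounds $1,\dots,T-2$. The update rule gives
\[
\eta(1-\beta)G_t=(x_t-x_{t+1})-\beta(x_{t-1}-x_t),
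\]
and the formula for the population gradient gives $Q_t\gtrsim x_t^2$. On the event above,
\[
\bar Q_T\gtrsim\frac1T\sum_{t=0}^{T-1}x_t^2\gtrsim\frac1T\sum_{t=1}^{T-2}G_t^2\gtrsim\frac{\sigma^2}{\log^2T}.
\]
This contradicts \eqref{eq:source} for large $T$.
\end{proof}

\end{document}
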